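# A Short Proof of Complete Integrability for Logarithmic Barrier Flows on Compact Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Faybusovich's theorem that the affine-scaling flows of a smooth convex program solve the program and form a completely integrable Hamiltonian system. As in the original, the cost is linear, the feasible set is compact and has a strictly feasible point, and the logarithmic barrier has a definite Hessian. One inequality gives global existence, convergence of the cost and surjectivity of the Legendre map. One identity of two-forms then gives the Hamiltonian structure, including its description as a Marsden-Weinstein reduction. That description uses a group action when the inequality constraints alone define a compact set, and a local action otherwise.

**Key words:** logarithmic barrier, affine scaling, complete integrability, symplectic reduction

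## 1 Introduction

This paper concerns the convex program

$$\langle c,x\rangle\to\max,\tag{1.1}$$

$$Ax=b,\tag{1.2}$$

$$f_j(x)\ge 0,\quad j=1,\dots,m,\quad x\in R^n,\tag{1.3}$$

where $A$ is an $r\times n$ matrix and the $f_j$ are smooth concave functions. The barrier $\sum_j\ln f_j$ assigns to each cost vector $c$ an affine-scaling vector field $V_c$. For linear programs, Bayer and Lagarias [3] straightened the trajectories of $V_c$ with a Legendre transform and related them to an integrable Hamiltonian system; see also [5]. Faybusovich [6] treated concave constraints, assuming a compact feasible set, a strictly feasible point and a negative definite barrier Hessian. His main theorem [6, Theorems 3.4, 3.5, 3.7] says that $\dot x=V_c(x)$, $\dot c=0$ is a completely integrable Hamiltonian system with global action-angle variables. It also says that, when (1.3) defines a compact set, the phase space is both a Marsden-Weinstein reduction and a symplectic submanifold of the phase space without equality constraints. A companion result [6, Theorem 2.6] shows that the cost tends to its optimal value along every trajectory. We reprove all four statements under the same assumptions.

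The argument in [6] inverts the Legendre map by means of two auxiliary maximization problems and then constructs the trajectories. Convergence comes from a third auxiliary problem and the gradient property of $V_c$. The Hamiltonian part uses two lemmas on orbits, the general reduction theorem and three further computations. Alvarez, Bolte and Brahic [1] work with the larger class of Legendre-type barriers and allow nonlinear costs. They obtain global existence by analyzing normal cones at the boundary (Theorem 4.1 and Lemmas 4.1, 4.2 there), and convergence of the cost from a Bregman distance (Proposition 4.1). Legendre coordinates and integrability are developed separately (Section 5).

Our proof rests on two observations. First, the classical estimate of the duality gap [7], which is also used in [6], discards a sum of nonnegative terms. If this sum is kept, the same estimate prevents trajectories from reaching the boundary in finite time. The Legendre map is then onto, because it sends trajectories to entire straight lines. No auxiliary optimization problem or separate boundary analysis is needed. Second, on the zero level of the moment map, the symplectic form is the pullback of the canonical form under the projected Legendre map. The three Hamiltonian theorems can be read from this identity without the reduction theorem.

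The ingredients have precedents. At the analytic center our inequality is the familiar bound on slack ratios; see Sonnevend [9]. Integrating the flow in Legendre coordinates is done in [1, 3, 6]. Inverting a map by lifting straight lines goes back to Hadamard and Ważewski; see [4]. The identity of forms is the textbook reduction of a cotangent bundle by translations [8], written in Legendre coordinates. Our contribution is the short proof obtained by combining them. Beyond elementary calculus, it uses only the inverse function theorem and the existence and continuation theorem for ordinary differential equations.

## 2 Trajectories and the Legendre Map

We keep the notation of [6]. Let $Q$ be the set defined by (1.3), and $P$ the set defined by (1.2) and (1.3). The subsets on which all $f_j$ are positive are written $int(Q)$ and $int(P)$. On $int(Q)$ put

$$\psi(x)=\sum_{j=1}^m\frac{\nabla f_j(x)}{f_j(x)},\qquad \gamma(x)=D\psi(x).$$

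These are the gradient and the Hessian of the barrier. Our standing assumptions are that $A$ has rank $r$, $P$ is compact, $int(P)$ is nonempty, and $\gamma$ is negative definite on $int(Q)$. We allow $r=0$, in which case $P=Q$.

Let $T=\operatorname{Im}A^T$, and let $\pi$ be the orthogonal projection onto $T^\perp=\operatorname{Ker}A$. The set $int(P)$ is convex and is open in a translate of $T^\perp$. The *Legendre map* is

$$\tilde\psi=\pi\psi:int(P)\to T^\perp .$$

For $c\in R^n$, the affine-scaling field is

$$V_c=-\gamma^{-1}c+\gamma^{-1}A^T(A\gamma^{-1}A^T)^{-1}A\gamma^{-1}c,$$

with the second term absent if $r=0$. Multiplying by $A$ and by $\pi\gamma$, and using $\pi A^T=0$, we get

$$AV_c=0,\qquad \pi\gamma V_c=-\pi c.\tag{2.1}$$

Thus $V_c$ is tangent to $int(P)$, and every integral curve $y$ satisfies, for as long as it exists,

$$\tilde\psi(y(\beta))=q_0-\beta\pi c,\qquad q_0=\tilde\psi(y(0)).\tag{2.2}$$

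**Theorem 2.1** *Under the standing assumptions, every maximal integral curve $y$ of $V_c$ in $int(P)$ is defined on all of $R$. Let $\delta$ be the diameter of $P$ and let $K=m+|q_0|\delta$. Then for $\beta>0$,*

$$0\le\max_{z\in P}\langle c,z\rangle-\langle c,y(\beta)\rangle\le\frac K\beta,\qquad 0\le\langle c,y(-\beta)\rangle-\min_{z\in P}\langle c,z\rangle\le\frac K\beta .$$

**Proof:** Let $z\in P$ and write $y=y(\beta)$. Concavity gives

$$f_j(z)\le f_j(y)+\langle\nabla f_j(y),z-y\rangle .$$

Divide by $f_j(y)$ and sum over $j$. The right side becomes $m+\langle\psi(y),z-y\rangle$. Since $z-y\in T^\perp$, this equals $m+\langle q_0-\beta c,z-y\rangle$ by (2.2). Hence

$$\sum_{j=1}^m\frac{f_j(z)}{f_j(y(\beta))}+\beta\langle c,z-y(\beta)\rangle\le K.\tag{2.3}$$

Take $z=y(0)$. Every term of the sum is positive, so

$$f_j(y(\beta))\ge\frac{f_j(y(0))}{K+|\beta|\,|c|\,\delta},\qquad j=1,\dots,m.$$

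For bounded $\beta$ the curve therefore stays in a compact subset of $int(P)$, so it exists for all time. To obtain the two estimates, drop the sum in (2.3), and take for $z$ a maximizer of the cost at positive times and a minimizer at negative times. ∎

If the maximizer is unique, compactness of $P$ shows that $y(\beta)$ converges to it as $\beta\to+\infty$. The same holds for a unique minimizer as $\beta\to-\infty$.

**Corollary 2.2** *Under the standing assumptions, $\tilde\psi:int(P)\to T^\perp$ is a diffeomorphism.*

**Proof:** Fix any initial point $y(0)$. Given $v\in T^\perp$, take $c=q_0-v$. Then $\tilde\psi(y(1))=v$ by (2.2), so $\tilde\psi$ is onto. For $0\ne\xi\in T^\perp$ we have

$$\langle D\tilde\psi(x)\xi,\xi\rangle=\langle\gamma(x)\xi,\xi\rangle<0 .$$

Hence $\tilde\psi$ is a local diffeomorphism. It is also injective, because $int(P)$ is convex and $\langle\tilde\psi,\xi\rangle$ strictly decreases along any segment from $x$ to $x+\xi$ in $int(P)$. ∎

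## 3 The Hamiltonian Structure and Reduction

On $R^n\times R^n$ and on its subspace $T^\perp\times T^\perp$, with points written $(q,c)$, the canonical form is

$$\omega_{can}((\xi_1,\eta_1),(\xi_2,\eta_2))=\langle\xi_2,\eta_1\rangle-\langle\xi_1,\eta_2\rangle .$$

The Hamiltonian field of a function $F$ relative to a symplectic form $\sigma$ is defined by $\sigma(X_F,\cdot)=dF$. For $\omega_{can}$ and a function of $c$ alone,

$$X_F=(-\nabla F(c),0).\tag{3.1}$$

The phase space without equality constraints is $N=int(Q)\times R^n$. It carries the Hamiltonian $H(x,c)=|c|^2/2$ and the form

$$\Omega(x,c;(\xi_1,\eta_1),(\xi_2,\eta_2))=\langle\gamma(x)\xi_2,\eta_1\rangle-\langle\gamma(x)\xi_1,\eta_2\rangle .\tag{3.2}$$

This form is symplectic, being the pullback of $\omega_{can}$ under the local diffeomorphism $\psi\times Id$. Set

$$\Phi(x,c)=Ac,\qquad Z=\Phi^{-1}(0)=int(Q)\times T^\perp,\qquad M=int(P)\times T^\perp .$$

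When $Q$ is compact, as is assumed in [6, Section 3], Corollary 2.2 with $r=0$ shows that $\psi:int(Q)\to R^n$ is a diffeomorphism. In that case $R^r$ acts freely on $N$ by

$$t\bullet(x,c)=\big(\psi^{-1}(\psi(x)-A^Tt),\,c\big).\tag{3.3}$$

By (3.1), these translations of $q=\psi(x)$ are the Hamiltonian flows of the components of $\Phi$. Thus $\Phi$ is the moment map.

We recall what reduction means [8]. A symplectic manifold $(M,\omega)$ with Hamiltonian $\tilde H$ is the *Marsden-Weinstein reduction* of $(N,\Omega,H)$ at $\Phi=0$ if there is a surjective submersion $p:Z\to M$ whose fibers are the orbits and for which

$$p^*\omega=\Omega|_Z,\qquad \tilde H\circ p=H|_Z.\tag{3.4}$$

Given $p$, these equations determine $\omega$ and $\tilde H$ uniquely.

**Theorem 3.1** (Faybusovich) *Under the standing assumptions, put $\omega=\Omega|_M$ and $\tilde H=H|_M$.*

*(a) The map $L=\tilde\psi\times Id:M\to T^\perp\times T^\perp$ is a diffeomorphism with $L^*\omega_{can}=\omega$. In particular, $M$ is a symplectic submanifold of $N$.*

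*(b) The Hamiltonian system of $\tilde H$ on $(M,\omega)$ is*

$$\dot x=V_c(x),\qquad\dot c=0.\tag{3.5}$$

*The map $L$ transforms it into $\dot q=-c$, $\dot c=0$. It is completely integrable, with global action-angle variables given by $L$.*

*(c) If $Q$ is compact, then $(M,\omega,\tilde H)$ is the reduction of $(N,\Omega,H)$ at $\Phi=0$ by the action (3.3). Every orbit in $Z$ meets $M$ in exactly one point, and $p$ sends the orbit to that point.*

**Proof:** Define $\rho:Z\to T^\perp\times T^\perp$ by $\rho(x,c)=(\pi\psi(x),c)$. Its derivative $(\xi,\eta)\mapsto(\pi\gamma(x)\xi,\eta)$ is surjective, and $\rho|_M=L$. Vectors tangent to $Z$ have $\eta\in T^\perp$, so for them we may replace $\gamma$ by $\pi\gamma$ in (3.2). This says that

$$\Omega|_Z=\rho^*\omega_{can}.\tag{3.6}$$

(a) The map $L$ is a diffeomorphism by Corollary 2.2. Restricting (3.6) to $M$ gives $\omega=L^*\omega_{can}$.

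(b) By (2.1), $L$ takes the field $(V_c,0)$ to $(-c,0)$. By (3.1), the latter is the Hamiltonian field of $|c|^2/2$, so (a) gives the first two claims. In an orthonormal basis of $T^\perp$ we have $\omega=\sum dc_k\wedge dq_k$ and $\tilde H=\frac12\sum c_k^2$, where $q=\tilde\psi(x)$. The $n-r$ actions $c_k$ are thus independent first integrals in involution. The conjugate angles $q_k$ range over $R$.

(c) Put $p=L^{-1}\circ\rho$. This is a submersion that restricts to the identity on $M$. Two points $(x,c)$ and $(x',c')$ lie in one fiber exactly when $c=c'$ and $\psi(x)-\psi(x')\in\operatorname{Im}A^T$, that is, when they lie in one orbit of (3.3). By (a) and (3.6), $p^*\omega=\rho^*\omega_{can}=\Omega|_Z$. Since $p$ does not change $c$, we also have $\tilde H\circ p=H|_Z$. ∎

**Remark 3.2** The map $p$ is the projection $\varphi\times Id$ of [6, (3.13)], and the first equation in (3.4) is the definition [6, (3.14)] of the reduced form. Hence Theorem 3.1 contains Theorems 3.4, 3.5 and 3.7 of [6]. (The exponent in the formula $\tilde H=\langle c,c\rangle^2/2$ there is a misprint.) Theorem 2.1 contains Theorem 2.6 of [6].

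The proof of the original results is now complete. The following supplement is not needed for them. It covers cases such as a simplex $P$ in the nonnegative orthant $Q$, where (3.3) is only a local action. Its generators are $X_i=(-\gamma^{-1}a_i,0)$, where $a_1,\dots,a_r$ are the columns of $A^T$. The orbit of a point now means the set reached from it by finite chains of arcs of integral curves of the $X_i$, followed in either direction.

**Proposition 3.3** *With orbits understood in this sense, Theorem 3.1(c) holds under the standing assumptions even if $Q$ is not compact.*

**Proof:** We need only check that the fibers of $\rho$ are still the orbits. Let $B=A(int(Q))$, an open convex subset of $R^r$. Take $s=Ax_1$ with $x_1\in int(Q)$, and put $P_s=\{z\in Q:Az=s\}$. Choose $x_0\in int(P)$ and $\epsilon>0$ such that $u=x_0-\epsilon(x_1-x_0)\in Q$. The map $z\mapsto(u+\epsilon z)/(1+\epsilon)$ sends $P_s$ into $P$, so the closed set $P_s$ is compact.

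Corollary 2.2 therefore applies to every $P_s$, and $x\mapsto(Ax,\pi\psi(x))$ is a bijection of $int(Q)$ onto $B\times T^\perp$. (This is the analogue of the mixed parametrization of an exponential family [2].) It is a diffeomorphism, since $A\xi=0$ and $\pi\gamma\xi=0$ imply $\langle\gamma\xi,\xi\rangle=0$, and hence $\xi=0$.

Each fiber of $\rho$ is thus diffeomorphic to $B$, so it is connected and has dimension $r$. The $r$ fields $X_i$ are pointwise independent and satisfy $D\rho\,X_i=0$. Their orbits therefore partition each fiber into open sets, and by connectedness each fiber is one orbit. ∎

## 4 Concluding Remarks

The two terms on the left of (2.3) play different roles. The sum keeps the trajectories inside $int(P)$, which makes the Legendre coordinates global. The second term forces the cost to its optimal value. After that, the symplectic statements reduce to (3.6), which expresses only that $\pi$ is an orthogonal projection.

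The other descriptions of the trajectories in [6] follow directly. Inverting (2.2) gives $y(\beta)=\tilde\psi^{-1}(q_0-\beta\pi c)$. For $q_0=0$, equation (2.2) is the optimality condition for maximizing $\beta\langle c,x\rangle+\sum_j\ln f_j(x)$ on $int(P)$, so $y$ is the central trajectory. Equations (2.1) say that $V_c$ is the gradient of the cost on $int(P)$ for the metric $-\gamma$.

Inequality (2.3) uses the logarithmic form of the barrier, the linearity of the cost and the compactness of $P$. We make no claim to simplify the more general theory of [1].
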